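# Tight Bounds under ETH for the Carrier-Vehicle Traveling Salesman Problem with Arbitrary Speed Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the exponential time complexity of the Carrier-Vehicle Traveling Salesman Problem, assuming the Exponential Time Hypothesis (ETH) and taking the speeds as part of the input. Its main result is a polynomial-time reduction that encodes a 3-SAT formula with $N$ clauses in a planar instance with only $O(N/\log N)$ target points. Under ETH, instances with $n$ target points therefore cannot be solved in time $2^{o(n\log n)}$, and enumerating all visit sequences is optimal up to a constant factor in the exponent. Matching bounds are obtained for relative gaps down from a sufficiently small inverse polynomial in $n$. The construction also gives an unconditional lower bound of $n^{n/4-o(n)}$ leaves for a class of branch-and-bound methods with convex bounds. All hard instances have a speed ratio that grows polynomially with $n$.

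**Key words:** traveling salesman problem; multi-vehicle systems; exact algorithms; Exponential Time Hypothesis

## 1. Introduction

A ship that carries a helicopter or a drone can serve locations that it never approaches. The two must be planned together, since the ship keeps moving during each flight and the aircraft must return before its endurance is exhausted. The Carrier-Vehicle Traveling Salesman Problem (CVTSP) of Garone et al. (2010) is the basic model of such a mission. A slow Carrier moves freely in the plane from an origin to a destination. A fast Vehicle with limited autonomy visits $n$ target points, one per flight, and the completion time is to be minimized.

We first review the exact methods. For a given visit sequence, the remaining Carrier-Vehicle Problem (CVP) is convex, and Garone et al. (2011) solve small instances by trying every sequence. Gambella et al. (2018) give a mixed integer second order conic (MISOC) model and a ranking algorithm. Poikonen and Golden (2020) branch over sequences. Erdoğan and Yıldırım (2021) prove that the Carrier and the Vehicle can be perfectly synchronized, find conditions under which the Vehicle uses its full autonomy, and derive a stronger MISOC model. These methods reach about 20 target points. None has a worst-case guarantee better than $2^{O(n\log n)}$.

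Neighboring problems have much better guarantees. Dynamic programming solves the Traveling Salesman Problem (TSP) in single-exponential time (Bellman 1962, Held and Karp 1962). It does the same for the TSP with a drone, in which rendezvous take place at nodes (Bouman et al. 2018). The planar Euclidean TSP can be solved in time $2^{O(\sqrt n)}$, which is optimal under ETH (de Berg et al. 2023). The CVTSP inherits this lower bound, and we know of no stronger one. Krizanc et al. (2024) prove strong NP-hardness of a related problem in which the Carrier follows a line. It is thus natural to ask whether better structural properties could remove the factorial search.

Lower bounds of the form $2^{\Omega(n\log n)}$ are known under ETH for permutation constraint satisfaction (Kim and Gonçalves 2013), channel assignment (Socała 2016), and subgraph isomorphism and quadratic assignment (Cygan et al. 2017). In those problems, the input can prescribe the interaction of every pair of objects separately. In the CVTSP, each target point has only two coordinates. We are not aware of an earlier bound of this form for a Euclidean routing problem in the plane.

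Our contributions are as follows.

1. We reduce 3-SAT with $N$ clauses, in polynomial time, to the CVTSP with $O(N/\log N)$ target points (Theorem 1). Under ETH, no exact algorithm runs in time $2^{o(n\log n)}$.
2. We show that the time needed for a relative gap of $2^{-\ell}$ is $2^{\Theta(\min\{n+\ell,\ n\log n\})}$ (Theorem 4). The lower bound assumes ETH and that $\ell=\ell(n)$ grows regularly and is at least a large constant times $\log n$.
3. We prove two unconditional bounds. Moving only the destination can produce $((n+1)/2)!$ different uniquely optimal sequences (Theorem 2). Branch-and-bound with standard branching rules and bounds that are convex in the destination can need $n^{n/4-o(n)}$ leaves (Theorem 3).

All of the lower bounds use a speed ratio that is polynomial in $n$. We do not settle the case of a fixed speed ratio.

The construction starts from the two properties studied by Erdoğan and Yıldırım (2021). A synchronized flight at full autonomy imposes two equations on the two coordinates of its landing point. Consecutive flights of this kind therefore form a rigid linkage, which transmits a weighted sum of small displacements of the target points to the destination. We show that the weights can be programmed, so that the linkage closes only if the visit sequence solves a prescribed equation.

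Section 2 defines the problem and analyzes these linkages. Section 3 constructs the hard instances, and Section 4 derives the unconditional bounds. Section 5 gives the matching algorithms, and Section 6 concludes.

## 2. Problem Definition and Structural Properties

### 2.1. Problem Definition

The parameters are listed in Table 1.

| Symbol | Meaning |
|---|---|
| $q_1,\dots,q_n$ | Target points in the plane |
| $p_o,\ p_f$ | Origin and destination |
| $V_c\le V_v$ | Maximum speeds of the Carrier and the Vehicle |
| $v=V_v/V_c$ | Speed ratio |
| $a$ | Autonomy of the Vehicle |
| $L$ | Encoding length of an instance with rational data |

**Table 1** Parameters of the CVTSP

A solution consists of a visit sequence $\sigma$, take-off points $s_k$, and landing points $l_k$. The duration of the $k$th visit must satisfy

$$t_k:=\max\left\{\frac{\|s_k-l_k\|}{V_c},\ \frac{\|s_k-q_{\sigma(k)}\|+\|q_{\sigma(k)}-l_k\|}{V_v}\right\}\le a. \tag{1}$$

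With $l_0=p_o$ and $s_{n+1}=p_f$, the completion time is

$$T=\sum_{k=1}^n t_k+\frac1{V_c}\sum_{k=0}^n\|s_{k+1}-l_k\|. \tag{2}$$

We call the segments in the second sum *transfer legs*. Let $z(\sigma)$ be the minimum of $T$ for the sequence $\sigma$, and let $z^*=\min_\sigma z(\sigma)$. Except in Section 5, we take $V_c=a=1$ and $V_v=v\ge3$.

ETH states that 3-SAT has no algorithm that is subexponential in the number of variables. It implies that formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ (Impagliazzo et al. 2001).

### 2.2. Structural Properties

We begin with two stability properties.

**Lemma 1.** *(i) Moving the origin, the destination, and each target point by at most $\tau$ changes $z(\sigma)$ by at most $(2n+2)\tau$.*

*(ii) Suppose that points $x_0=p_o,x_1,\dots,x_n=p_f$ satisfy, for all $k$,*

$$\|x_k-x_{k-1}\|\le1+\tau,\qquad \|x_{k-1}-q_{\sigma(k)}\|+\|q_{\sigma(k)}-x_k\|\le v(1+\tau).$$

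*Then $z(\sigma)\le n+nv\tau$.*

*Proof.* For (i), translate each take-off and landing point together with its target point. The durations are unchanged, and each transfer leg changes by at most $2\tau$.

For (ii), obtain $s_k$ and $l_k$ by contracting $x_{k-1}$ and $x_k$ towards $q_{\sigma(k)}$ by the factor $1/(1+\tau)$. Then $t_k\le1$, and the two points move by at most $v\tau$ in total. □

**Definition 1.** A *chain* consists of points $x_0,\dots,x_n$ and $\bar q_1,\dots,\bar q_n$ such that, for each $k$, the points $x_{k-1},\bar q_k,x_k$ are not collinear and

$$\|x_k-x_{k-1}\|=1,\qquad \|x_{k-1}-\bar q_k\|+\|\bar q_k-x_k\|=v.$$

We write $e_k$, $f_k$, and $f'_k$ for the unit vectors along $x_k-x_{k-1}$, $\bar q_k-x_{k-1}$, and $x_k-\bar q_k$, respectively.

A chain is thus a solution of duration $n$ in which every flight is synchronized and uses the full autonomy. The next definition describes its Lagrange multipliers.

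**Definition 2.** A *price system* of a chain is a sequence of vectors $\omega_0,\dots,\omega_n$ such that, for some scalars $\alpha_k,\gamma_k$,

$$\omega_{k-1}=\alpha_ke_k+\gamma_kf_k,\qquad \omega_k=\alpha_ke_k+\gamma_kf'_k,\qquad k=1,\dots,n. \tag{3}$$

It is *admissible* if $\alpha_k,\gamma_k\ge0$, $\alpha_k+v\gamma_k\ge4/3$, and $\|\omega_k\|\le4/3$ for all $k$.

By noncollinearity, (3) defines an invertible linear map $\omega_{k-1}\mapsto\omega_k$. Hence the price systems form a two-dimensional space.

We now perturb the chain. Let $p_o=x_0$, $p_f=x_n+\phi$, and $q_{\sigma(k)}=\bar q_k+d_k$, and define

$$\Lambda(\omega)=\omega_n\cdot\phi+\sum_{k=1}^n(\omega_{k-1}-\omega_k)\cdot d_k. \tag{4}$$

**Lemma 2.** *If $\omega$ is admissible, then $z(\sigma)\ge n+\frac34\Lambda(\omega)$.*

*Proof.* In any feasible solution, $t_k\ge e_k\cdot(l_k-s_k)$ and $vt_k\ge f_k\cdot(q_{\sigma(k)}-s_k)+f'_k\cdot(l_k-q_{\sigma(k)})$. Both relations hold with equality for the chain. We subtract these equalities and add the results with weights $\alpha_k$ and $\gamma_k$:

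$$(\alpha_k+v\gamma_k)(t_k-1)\ge\omega_k\cdot(l_k-x_k)-\omega_{k-1}\cdot(s_k-x_{k-1})+(\omega_{k-1}-\omega_k)\cdot d_k.$$

Since $t_k\le1$, the left-hand side is at most $\frac43(t_k-1)$. Each transfer leg satisfies $\frac43\|s_{k+1}-l_k\|\ge\omega_k\cdot(s_{k+1}-l_k)$. In the sum of all these inequalities, the take-off and landing points cancel, leaving $\frac43(T-n)\ge\Lambda(\omega)$. □

**Lemma 3.** *Suppose that $\Lambda$ vanishes on two linearly independent price systems. Let $y_k$ be the unique vector that satisfies, for both systems,*

$$\omega_k\cdot y_k=-\sum_{i=1}^k(\omega_{i-1}-\omega_i)\cdot d_i. \tag{5}$$

*If $\|y_k\|\le Y$ and $\|d_k\|\le Y$ for all $k$, then $z(\sigma)\le n+2nvY^2$.*

*Proof.* Starting from $y_0=0$, solve successively the linearized chain equations

$$e_k\cdot(y_k-y_{k-1})=0,\qquad f_k\cdot(d_k-y_{k-1})+f'_k\cdot(y_k-d_k)=0.$$

This is possible because $e_k$ and $f'_k$ are independent. Adding the equations with weights $\alpha_k$ and $\gamma_k$ shows that the solution satisfies (5). Since $\Lambda$ vanishes on both systems, $y_n=\phi$.

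Now consider the points $x_k+y_k$ and use the inequality

$$\|x+y\|\le\|x\|+\frac{x\cdot y}{\|x\|}+\frac{\|y\|^2}{2\|x\|}.$$

The linear terms cancel, and each flight leg of the chain has length at least $(v-1)/2\ge1$. Therefore, Lemma 1(ii) applies with $\tau=2Y^2$. □

## 3. Hard Instances

### 3.1. A Chain with Prescribed Prices

Let $h\ge2$, and set

$$n=2h-1,\qquad v=h^C,\qquad \delta=v^{-2},\qquad \mu_j=(2j-h-1)^2,$$

where $C$ is a sufficiently large absolute integer constant. We write $O^*(v^{-k})$ for a quantity of absolute value at most $h^{C'}v^{-k}$, where $C'$ is an absolute constant independent of $C$.

Our chain is close to an arc of a regular polygon of radius $v/2$. The odd flights go to the center of the polygon, and the even flights go outwards.

**Lemma 4.** *Let $\beta_1,\dots,\beta_h\in[-\delta,\delta]$ be rational, and let $u=(0,1)$. There is a chain with $x_0=(0,0)$, with admissible price systems $\omega^\eta$ for $\eta\in\{\frac12,\frac32\}$, such that:*

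*(i) The vector $e_k$ makes the angle $(2(k-h)+O^*(\delta))/v$ with the first axis.*

*(ii) All points $\bar q_{2j-1}$ coincide at a center $(O^*(1),\ v/2+O^*(1/v))$, and*

$$\bar q_{2i}=\left(4i-h-\tfrac12+O^*(\delta),\ -v/2+O^*(1/v)\right).$$

*(iii) We have $\|y\|\le3v\max_\eta|\omega_k^\eta\cdot y|$ for every $k$ and every vector $y$.*

*(iv) For some numbers $\lambda_0(\eta)=\eta+O^*(\delta)$, the following holds exactly for $j=1,\dots,h$:*

$$\frac v2\,u\cdot(\omega^\eta_{2j-2}-\omega^\eta_{2j-1})=\lambda_0(\eta)+(\eta-1)\,\delta\,(\beta_j-2\mu_j). \tag{6}$$

*These objects can be computed to $m$ bits in time polynomial in $h$, $m$, and the encoding length of $\beta$.*

The proof is given in Appendix A. In (6), the term that depends on $j$ has opposite signs in the two price systems. This will turn two lower bounds into a test of equality.

We place $h-1$ *fixed* target points at $\bar q_2,\bar q_4,\dots,\bar q_{n-1}$ and $h$ *movable* target points near the center. A sequence is *alternating* if it visits the $i$th fixed point in position $2i$ for every $i$.

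**Lemma 5.** *Let $p_o=x_0$. Suppose that the movable points lie within $\delta^2$ of the center and that $\|p_f-x_n\|\le\delta^2$. Then every solution with $T\le n+\delta$ is alternating.*

*Proof.* Let $Y_k=k(k-n)$, so that $Y_k-Y_{k-1}=2(k-h)$. By Lemma 4(i), $x_k=(k+O^*(\delta),\ (Y_k+O^*(\delta))/v)$, and the first coordinate of $p_f$ is

$$X=n-\frac\delta2\sum_{k=1}^n(Y_k-Y_{k-1})^2+O^*(\delta^2). \tag{7}$$

*Location of the flights.* The path of the Carrier has length at most $T\le X+O^*(\delta)$. Hence all its points have coordinates $(O^*(1),O^*(1/v))$ and lie at distance $v/2+O^*(1/v)$ from every target point. It follows that $t_k=1-O^*(\delta)$ and that the transfer legs have total length $O^*(\delta)$. The path has length at most $k+O^*(\delta)$ before $l_k$ and at most $n-k+O^*(\delta)$ after it.

Let $w_0=p_o$, $w_n=p_f$, and $w_k=l_k$ otherwise. We can therefore write

$$w_k=\big(k+O^*(\delta),\ (Y_k+W_k)/v\big),$$

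where $W_k=O^*(1)$, $W_0=0$, and $W_n=O^*(\delta)$. The points $s_k$ and $l_k$ lie within $O^*(\delta)$ of $w_{k-1}$ and $w_k$, respectively.

*Length of the path.* Let $E=\sum_{k=1}^n(W_k-W_{k-1})^2$. We expand $T\ge\sum_k\|w_k-w_{k-1}\|$, use (7), and sum by parts. This gives

$$T-n\ge\delta\Big(\frac E2-2\sum_{k=1}^{n-1}W_k\Big)+O^*(\delta^2). \tag{8}$$

*Range of the Vehicle.* Write the $i$th fixed point as $(c,-Z)$. Its distance from a point $(x,Y/v)$ with $x,Y=O^*(1)$ is $Z+(Y+(x-c)^2)/v+O^*(v^{-3})$. Suppose that it is visited in position $k=2i+m_i$. This flight has length at most $v$, whereas the corresponding flight of the chain has length exactly $v$. Hence

$$W_{k-1}+W_k\le\Phi(2i)-\Phi(k)+O^*(1/v),$$

where $\Phi(k)=Y_{k-1}+Y_k+(k-1-c)^2+(k-c)^2$. For $c=4i-h-\frac12$, the derivative of the quadratic $\Phi$ is $8(k-2i)$. Therefore,

$$W_{2i-1+m_i}+W_{2i+m_i}\le-4m_i^2+O^*(1/v). \tag{9}$$

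*Comparison of (8) and (9).* For $p\in\{2i-1,2i\}$, let $p'=p+m_i$. Let $R_k$ count the indices $p$ with $p<k\le p'$, and let $R'_k$ count those with $p'<k\le p$.

Over the indices counted by $R_k$, the numbers $k-p$ are distinct positive integers, so $R_k^2\le\sum_p(2(k-p)-1)$. The same holds for $R'_k$ with $p-k+1$ in place of $k-p$. Summing over $k$, we obtain

$$\sum_k\big(R_k^2+(R'_k)^2\big)\le\sum_p(p'-p)^2=2\sum_im_i^2.$$

Using $xy\le x^2+y^2/4$, we conclude that

$$\sum_{p=1}^{n-1}(W_p-W_{p'})=\sum_k(R'_k-R_k)(W_k-W_{k-1})\le2\sum_im_i^2+\frac E4.$$

Together with (9), this gives $\sum_pW_p\le E/4-2\sum_im_i^2+O^*(1/v)$. By (8),

$$T-n\ge\delta\Big(4\sum_im_i^2+O^*(1/v)\Big).$$

Since $T\le n+\delta$, every integer $m_i$ is zero. □

### 3.2. From Permutation Equations to the CVTSP

For a permutation $\pi$ of $\{1,\dots,h\}$, let $\sigma_\pi$ be the alternating sequence that visits movable point $\pi(j)$ in position $2j-1$.

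**Proposition 1.** *Let $c_1,\dots,c_h$ and $b_1,\dots,b_h$ be integers with $\sum_ic_i=0$. Let $H\ge\max_i|c_i|$ and $D\ge v^2\max_j|b_j|$ be positive integers, and define*

$$B_j=b_j-2D\mu_j,\qquad S(\pi)=\sum_{j=1}^hB_jc_{\pi(j)}.$$

*In polynomial time, one can compute an origin, $n$ target points, an affine map $r\mapsto p_f(r)$, and a number $G>0$, all rational with $O(\log(hHD))$ bits, with the following properties. For every real $r$ with $|r|\le4h^3HD$, the instance with destination $p_f(r)$ satisfies:*

*(i) $z(\sigma_\pi)\le n+G$ if $S(\pi)=r$;*

*(ii) $z(\sigma)\ge n+3G$, unless $\sigma=\sigma_\pi$ for some $\pi$ with $|S(\pi)-r|<\frac12$.*

*All these destinations lie within distance 1 of each other.*

Note that $|B_j|\le3h^2D$, so the permitted range of $r$ contains all values of $S$.

*Proof.* Apply Lemma 4 with $\beta_j=b_j/D$, and set

$$\zeta=\frac1{12000\,h^3H^2v^4D},\qquad G=\frac{\zeta}{10v^3D}.$$

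Movable point $i$ is the center translated by $\zeta c_iu$. Let $p_o=x_0$ and $p_f(r)=x_n+\phi$, where $\phi$ is determined by

$$\omega_n^\eta\cdot\phi=-\frac{2(\eta-1)\zeta r}{v^3D},\qquad \eta\in\{\tfrac12,\tfrac32\}.$$

By Lemma 4(iii), $\phi$ is well defined and linear in $r$, and $\|\phi\|\le12\zeta h^3H\delta\le\delta^2$. We also have $\zeta H\le\delta^2$. Lemma 5 therefore gives $z(\sigma)>n+\delta>n+4G$ for every sequence that is not alternating.

For the sequence $\sigma_\pi$, we substitute (6) into (4). The term $\lambda_0(\eta)$ disappears because $\sum_ic_i=0$, and we obtain

$$\Lambda(\omega^{3/2})=-\Lambda(\omega^{1/2})=10G\,(S(\pi)-r).$$

By Lemma 2, $z(\sigma_\pi)\ge n+7.5\,G\,|S(\pi)-r|$.

Now suppose that $S(\pi)=r$, so that Lemma 3 applies. The right-hand side of (6) lies in $[0,2]$. Hence the right-hand side of (5) has absolute value at most $4\zeta hH/v$, and Lemma 4(iii) allows us to take $Y=12\zeta hH$. It follows that

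$$z(\sigma_\pi)\le n+576\,vh^3H^2\zeta^2\le n+G/2.$$

Finally, round the target points and the coefficients of $p_f(\cdot)$ so that no point moves by more than $G/(4n+4)$ for any permitted $r$. By Lemma 1(i), each $z(\sigma)$ changes by at most $G/2$. □

### 3.3. From Satisfiability to Permutation Equations

The encoding of assignments by bijections in Step 2 below is due to Socała (2016), whose reduction produces matching problems with arbitrary edge weights. We need weights of the product form $b_jc_i$, which the remaining steps provide.

**Proposition 2.** *Given a 3-SAT formula with $N$ clauses, one can compute in polynomial time an even $h=O(N/\log N)$ and integers $b_1,\dots,b_h,c_1,\dots,c_h,r$ of $O(N)$ bits, with $\sum_ic_i=0$, such that*

$$\sum_{j=1}^hb_jc_{\pi(j)}=r \tag{10}$$

*has a solution $\pi$ if and only if the formula is satisfiable. In that case, some solution satisfies $c_{\pi(h+1-j)}=-c_{\pi(j)}$ for all $j$.*

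*Proof.* We call the numbers $c_i$ *items* and the numbers $b_j$ *slots*.

*Step 1: A linear system.* A clause with literals $\ell_1,\ell_2,\ell_3$ holds if and only if $\ell_1+\ell_2+\ell_3-y-y'=1$ for two new binary variables $y,y'$. Make five copies of all variables, called groups $1,\dots,5$, and add equations stating that the copies agree. In each clause equation, take the five variables from five different groups.

We obtain $O(N)$ equations, each containing at most one variable from each group. For binary values, the two sides of an equation differ by at most 3.

*Step 2: Encoding by bijections.* A *cell* is a pair $(x,k)$ with $x\in\{0,1\}^w$ and $x_k=1$. There are $w2^{w-1}$ cells. Choose the least $w$ for which the variables of one group can be placed in distinct cells. Then $W:=2^w=O(N/\log N)$.

A bijection $\psi$ of $\{0,1\}^w$ gives the value $\psi(x)_k$ to the cell $(x,k)$. Every assignment of values to cells arises in this way, by induction on $w$. Indeed, apply the induction hypothesis to the last $w-1$ coordinates, separately for the words with $x_1=1$ and those with $x_1=0$. Each suffix is then assigned to one word of each kind. Give the word with $x_1=1$ its prescribed first bit, and give the other word the opposite bit.

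We represent the values of group $g$ by a bijection $\psi_g$.

*Step 3: Product form.* The *pattern* $\kappa\in\{1,\dots,w\}^5$ of an equation records the coordinate $k$ of the cell that it uses in each group. If it uses no variable of group $g$, we set $\kappa_g=1$. Add the $m_\kappa$ equations of pattern $\kappa$ with weights $1,4,\dots,4^{m_\kappa-1}$. The result has the form

$$\sum_{g=1}^5\sum_xA_{\kappa,g,x}\,\psi_g(x)_{\kappa_g}=R_\kappa.$$

It holds only if all its constituent equations hold, and its two sides differ by less than $4^{m_\kappa}$. It thus suffices to impose it modulo any $P_\kappa\ge4^{m_\kappa}$.

Assign the first $w^5$ primes to the patterns, and let $P_\kappa$ be the least such power of the prime of $\kappa$. Then $Q:=\prod_\kappa P_\kappa=2^{O(N)}$. By the Chinese Remainder Theorem, there are integers $c_{g,x},b_{g,y},R\in[0,Q)$ with

$$c_{g,x}\equiv A_{\kappa,g,x},\qquad b_{g,y}\equiv y_{\kappa_g},\qquad R\equiv R_\kappa\pmod{P_\kappa}$$

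for all $\kappa$. The linear system holds if and only if

$$\sum_{g=1}^5\sum_xc_{g,x}\,b_{g,\psi_g(x)}=R+KQ$$

for some integer $K$. Such a $K$ necessarily lies in $[0,5WQ)$.

*Step 4: Removing the modulus.* Choose $m=O(N/\log N)$ with $W^m\ge5WQ$. Create a sixth group with the slots $1,\dots,W+4m$. Its items are $\pm QW^i$ for $0\le i<m$, together with $W+2m$ zeros. This group always contributes a multiple of $Q$.

Given $K=\sum_iK_iW^i$ with $0\le K_i<W$, place $QW^i$ in some slot $p\le4m$ and $-QW^i$ in slot $p+K_i+1$. This can be done greedily, since the earlier pairs exclude at most $4(m-1)$ values of $p$. The contribution is $-Q(K+\sum_iW^i)$.

Hence the formula is satisfiable if and only if the items can be matched to slots of their own groups with total value $R':=R-Q\sum_iW^i$.

*Step 5: Removing the groups.* Let $h/2$ be the number of items so far. Let $U\ge1$ bound the absolute values of all items, all slots, and $R'$, and set $M=20hU$. Add $gM$ to each item and each slot of group $g$. Put these slots in positions $1,\dots,h/2$, and append $h/2$ slots of value zero. For each item, create its negative as a new item of group $-g$.

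The value of any permutation has the form $\Theta M^2+XM+X'$, where $|X|\le6hU$ and $|X'|\le hU^2$. Here $\Theta$ is the sum, over the first $h/2$ slots, of the product of the group numbers of the slot and its item.

By the rearrangement inequality, the integer $\Theta$ attains its maximum $\Theta^*$ exactly when each of these slots receives an item of its own group. In that case, $X$ equals a constant $X^*$, and $X'$ is the total value from Step 4. Set $r=\Theta^*M^2+X^*M+R'$. If $\Theta<\Theta^*$, the value is less than $r$ by the choice of $M$. This proves the equivalence.

Finally, the negative copies can be arranged freely in the zero slots, so we can place each one opposite its original. □

We can now prove the main result.

**Theorem 1.** *Given a 3-SAT formula with $N$ clauses, one can compute in polynomial time a CVTSP instance with $V_c=a=1$ and $V_v=n^{O(1)}$, and rational numbers $T_0$ and $G>0$, such that*

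$$z^*\le T_0+G\ \text{ if the formula is satisfiable},\qquad z^*\ge T_0+3G\ \text{ otherwise}.$$

*Either of the following can be arranged:*

*(i) $n=O(N/\log N)$, and every number has $O(N)$ bits;*

*(ii) $n=O(N)$, and every number has $O(\log N)$ bits.*

*Proof.* For (i), take the integers of Proposition 2 and let $H$ bound their absolute values. Apply Proposition 1 with $D=hv^2H^2$ and destination $p_f(r)$, and set $T_0=n$.

Suppose that the formula is satisfiable. Since $\mu_j=\mu_{h+1-j}$, the antisymmetric solution of (10) satisfies $\sum_j\mu_jc_{\pi(j)}=0$. Hence $S(\pi)=r$ and $z^*\le n+G$.

Conversely, if $z^*<n+3G$, then $S(\pi)=r$ for some $\pi$. Thus

$$2D\,\Big|\sum_j\mu_jc_{\pi(j)}\Big|=\Big|\sum_jb_jc_{\pi(j)}-r\Big|\le hH^2+H<2D.$$

Both sides of the equality must vanish, so (10) holds and the formula is satisfiable.

Part (ii) is proved in Appendix B. □

**Corollary 1.** *Under ETH, no algorithm finds an optimal visit sequence in time $2^{o(n\log n)}L^{O(1)}$, even if the speed ratio is bounded by a fixed polynomial in $n$.*

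*Proof.* Given an optimal sequence, $z^*$ can be approximated within $G/2$ in polynomial time (see Section 5). By Theorem 1(i), such an algorithm would decide 3-SAT in time $2^{o(N)}$. □

## 4. Unconditional Lower Bounds

A direct extension of the Held–Karp recursion would store the optimal value as a function of the final position of the Carrier. Each sequence contributes a convex function. The next result shows that factorially many of them may be needed.

**Theorem 2.** *For every odd $n=2h-1\ge3$, there are an origin and $n$ target points, with $v=n^{O(1)}$, such that each of $h!$ sequences is uniquely optimal for some destination. Moreover, as a function of the destination, $z^*$ is not the minimum of fewer than $h!$ convex functions.*

*Proof.* In Proposition 1, take $b_j=j$ and $D=hv^2$, so that the $B_j$ are distinct. Let $K=7h^2D$ and $c_i=hK^i-\sum_{m=1}^hK^m$. Since $|B_j-B_{j'}|<K$, the map $S$ is injective. Hence $\sigma_\pi$ is uniquely optimal for the destination $p_f(S(\pi))$, where $z^*\le n+G$.

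The segment between two such destinations contains a point $p_f(r)$ with $r-\frac12$ an integer, where $z^*\ge n+3G$. Therefore, no convex function that is at least $z^*$ everywhere can equal $z^*$ at both destinations. □

We next consider branch-and-bound. Each leaf of a search tree represents a set of sequences, and the leaves together cover all sequences.

**Definition 3.** A leaf is *standard* if it is obtained in one of two ways:

- by fixing to 0 or 1 some assignment variables (a given target point has a given position) and routing variables (one point immediately precedes another);
- by prescribing the order in which a subset of the target points is visited.

Its lower bound is *convex* if it is the value at $p_f$ of a convex function that is a valid lower bound for the leaf at every destination within distance 1 of $p_f$.

The CVP value of a partial sequence is a convex bound. So is the continuous relaxation of a MISOC model that is jointly convex in its variables and the destination, with any cuts that remain valid as the destination moves. Cuts that are valid only for the given destination are not covered.

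**Theorem 3.** *For every odd $n\ge3$, there is an instance with $v=n^{O(1)}$ and numbers of $O(\log n)$ bits, and a tolerance $G\ge n^{-O(1)}$, with the following property. Every search tree whose leaves are standard and have convex bounds of at least $z^*-G$ has at least $n^{n/4-o(n)}$ leaves.*

The use of an unattainable right-hand side in the proof follows Jeroslow (1974).

*Proof.* Take $b_j=j$, $c_i=2i-h-1$, $H=h$, and $D=hv^2$ in Proposition 1. The map $S$ takes $h^{O(1)}$ values, so some value $r_0$ is attained by at least $h!/h^{O(1)}$ permutations. Choose the destination $p_f(r_0-\frac12)$. Then $z^*\ge n+3G$.

Suppose that a leaf contains $\sigma_\pi$ and $\sigma_{\pi'}$ with $S(\pi')<S(\pi)=r_0$. The destination lies between $p_f(S(\pi'))$ and $p_f(r_0)$. By convexity, the bound of the leaf is at most $n+G<z^*-G$, a contradiction. Hence any permutation of value $r_0$ in a leaf minimizes $S$ over the alternating sequences of that leaf. We bound the number of these minimizers.

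On alternating sequences, each assignment or routing variable is either constant or the indicator of an event $\pi(j)=i$. For a leaf of the first kind, the permitted permutations are therefore the perfect matchings of a bipartite graph. By assignment duality, there are potentials $U_j,U'_i$ such that all minimizers use only edges with $B_jc_i=U_j+U'_i$.

These edges contain no 4-cycle, because $(B_j-B_{j'})(c_i-c_{i'})\ne0$ for $j\ne j'$ and $i\ne i'$. Their degrees on the side of the positions thus satisfy $\sum_jd_j(d_j-1)\le h(h-1)$, and the mean degree is at most $\sqrt h+1$. There are at most $\prod_jd_j\le(\sqrt h+1)^h$ minimizers.

In a leaf of the second kind, the movable points outside the prescribed subset can be exchanged freely. A minimizer must order their values $c_i$ oppositely to the weights $B_j$ of their positions. It is therefore determined by the set of these positions, so there are at most $2^h\le(\sqrt h+1)^h$ minimizers.

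The number of leaves is thus at least $h!/\big(h^{O(1)}(\sqrt h+1)^h\big)=n^{n/4-o(n)}$. □

## 5. Algorithms and Tightness

In this section, the parameters are arbitrary, and time is scaled so that $V_c=1$. The pairs $(s_k,l_k)$ that satisfy (1) form a bounded convex set containing a ball of radius $a/2$. The ellipsoid method therefore finds a feasible CVP solution within an additive error $2^{-m}$ in time polynomial in $L$ and $m$ (Grötschel et al. 1988).

The second algorithm below is the Held–Karp recursion on a grid. Its transitions are the single-target problems that Erdoğan and Yıldırım (2021) use within their local search.

**Proposition 3.** *For $0<\varepsilon\le1$, a feasible solution with $T\le(1+\varepsilon)z^*$ can be found in time $\min\{n!,\ 2^n\varepsilon^{-4}\}\,(L+\log(1/\varepsilon))^{O(1)}$.*

*Proof.* Let $z_j(x,x')$ be the optimal value with origin $x$, destination $x'$, and the single target point $q_j$. It is 1-Lipschitz in each argument. With $Z=\max_jz_j(p_o,p_f)$, we have $Z\le z^*\le2nZ$. The upper bound follows by serving the target points on separate trips.

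Either all input points coincide, or $Z\ge2^{-L^{O(1)}}$. We may thus compute a rational $Z'\in[Z/2,Z]$. Solving the CVP for every sequence within $\varepsilon Z'$ gives the first time bound.

For the second, take a grid of spacing $\varepsilon Z'/(4n)$ covering the square of half-side $4nZ'$ centered at $p_o$, and add $p_o$ and $p_f$. There are $O(n^4/\varepsilon^2)$ points. Approximate each $z_j(x,x')$ on these points within $\varepsilon Z'/(2n)$, and compute

$$F(A,x')=\min_{j\in A,\ x}\ \{F(A\setminus\{j\},x)+z_j(x,x')\},\qquad F(\emptyset,x)=\|x-p_o\|,$$

for all sets $A$ of target points. Concatenating the single-target solutions gives a feasible solution of cost at most $F(\{1,\dots,n\},p_f)$.

The landing points of an optimal solution lie in the square. Rounding them to the grid costs at most $\varepsilon Z'/2$, and the approximations cost at most another $\varepsilon Z'/2$. □

In particular, the instances of Theorem 3 can be solved within the stated tolerance in time $2^nn^{O(1)}$.

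**Theorem 4.** *There is a constant $C_0$ with the following property. Let $\ell(n)$ be a nondecreasing, polynomial-time computable integer function with $C_0\log n\le\ell(n)\le n^{O(1)}$ and $\ell(n+1)\le2\ell(n)$. Define*

$$\Psi(n)=\min\{n+\ell(n),\ n\log n\}.$$

*The CVTSP, with the speeds part of the input, can be solved within a relative gap of $2^{-\ell(n)}$ in time $2^{O(\Psi(n))}L^{O(1)}$. Under ETH, this cannot be done in time $2^{o(\Psi(n))}L^{O(1)}$.*

*Proof.* The upper bound is Proposition 3. For the lower bound, take a formula with $N$ clauses. Choose the least $n$ with $\Psi(n)\ge KN$, where $K$ is a large constant. Then $\Psi(n)=O(N)$.

If $\ell(n)\ge KN/2$, use Theorem 1(i). Its instance has at most $n$ target points because $n\log n\ge KN$. Otherwise, $n\ge KN/2$, and we use Theorem 1(ii). In either case, pad the instance to $n$ target points by placing additional ones at the origin. This does not change $z^*$.

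If $K$ and $C_0$ are large enough, then $2^{-\ell(n)}(T_0+G)<G$. The returned solution then costs less than $T_0+2G$ if the formula is satisfiable, and at least $T_0+3G$ otherwise. A running time of $2^{o(\Psi(n))}L^{O(1)}=2^{o(N)}$ would contradict ETH. □

## 6. Conclusions

We have shown that synchronized flights at full autonomy can encode a formula with $N$ clauses in $O(N/\log N)$ target points. Under ETH, and with the speeds part of the input, the exact CVTSP has complexity $2^{\Theta(n\log n)}$, compared with $2^{\Theta(\sqrt n)}$ for the planar Euclidean TSP. The factorial cost arises only at very high accuracy. At inverse polynomial gaps, dynamic programming takes single-exponential time, whereas the branch-and-bound methods of Definition 3 can still need $2^{\Omega(n\log n)}$ leaves.

Our construction needs both a growing speed ratio and a finite autonomy. It remains open whether a single-exponential exact algorithm exists when the speed ratio is fixed or the autonomy is unlimited.

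## Appendix

### A. Proof of Lemma 4

We construct the chain with its center at $0$ and apply a rigid motion at the end.

*Step 1: Controls.* The controls are numbers $\Xi_j,\Gamma_j$ for $j=2,\dots,h$, in the box $|\Xi_j|\le1$, $|\Gamma_j|\le2h^2$. Set $\Xi_1=\Gamma_1=A_1=0$, and define

$$A_{j+1}=-A_j+\tfrac14(\Gamma_{j+1}-\Gamma_j),\qquad o_{2j-2}=-A_j,\qquad o_{2j-1}=A_j.$$

Place $x_0,\dots,x_n$ counterclockwise around $0$, with $\|x_k\|=v/2+o_kv^{-3}$ and consecutive distances 1. Let $\nu_k$ be the left unit normal of $e_k$.

Any point satisfying the range equation of flight $k$ can be written as

$$\bar q_k=\tfrac12(x_{k-1}+x_k)+\xi_ke_k+\chi_k\nu_k,\qquad \chi_k^2=(1-\delta)(v^2/4-\xi_k^2). \tag{11}$$

Its distances from $x_{k-1}$ and $x_k$ are $v/2+\xi_k/v$ and $v/2-\xi_k/v$, respectively.

For $k=2j-1$, take $\bar q_k=0$. This satisfies the range equation, with $\xi_k=-A_j\delta$ and $\chi_k>0$. For $k=2i$, take $\xi_k=\Xi_{i+1}-\Xi_i$ and $\chi_k<0$. We obtain a chain for every choice of the controls.

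In this appendix, each $O^*$ bound holds uniformly on the box and also bounds the first partial derivatives with respect to the controls. This convention is preserved by sums of polynomially many terms and by products. It is also preserved by the Taylor expansions below. Indeed, if $F''$ is bounded near $x$ and $X=O^*(v^{-k})$ with $k\ge1$, then $F(x+X)-F(x)-F'(x)X$ and its partial derivatives are $O^*(v^{-2k})$.

*Step 2: Turning angles.* Let $\Delta_k$ be the angle from $e_k$ to $e_{k+1}$, and let $\Delta=2\arcsin(1/v)$. In the triangle $(0,x_k,x_{k\pm1})$, the cosine of the angle at $x_k$ is

$$\frac{\|x_k\|^2+1-\|x_{k\pm1}\|^2}{2\|x_k\|}=\frac{1+(o_k-o_{k\pm1})\delta+O^*(\delta^2)}v.$$

The angle $\Delta_k$ is the sum of the arcsines of these two numbers. With $g_k=2o_k-o_{k-1}-o_{k+1}$, we obtain

$$\Delta_k=\Delta+\frac{g_k\delta+O^*(\delta^2)}v,\qquad g_{2i-1}-g_{2i}=4(A_i+A_{i+1})=\Gamma_{i+1}-\Gamma_i. \tag{12}$$

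*Step 3: Transfer matrices.* In the frame of flight $k$, represent the vector $Pe_k+(Q/v)\nu_k$ by $(P,Q)$. Suppose that $\omega_{k-1}$ has coordinates $(P,Q)$. Solving (3), and omitting the index $k$, gives

$$v\gamma=\frac{Q(v/2+\xi/v)}\chi,\qquad \alpha=P-\frac{Q(\xi+\frac12)}{v\chi}. \tag{13}$$

In the same frame, $\omega_k$ has coordinates

$$\left(P-Q\,\frac{(\xi+\frac12)+\rho(\xi-\frac12)}{v\chi},\ -\rho Q\right),\qquad \rho=\frac{v/2+\xi/v}{v/2-\xi/v}=1+4\xi\delta+O^*(\delta^2).$$

Define

$$J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad K=\begin{pmatrix}0&1\\0&-1\end{pmatrix},\quad E=\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad R=\begin{pmatrix}\cos\Delta&v^{-1}\sin\Delta\\-v\sin\Delta&\cos\Delta\end{pmatrix}.$$

An odd flight thus acts by $J+O^*(\delta^2)$, and an even flight acts by $J+4\xi_k\delta K+O^*(\delta^2)$. By (12), the change from frame $k$ to frame $k+1$ acts by $R-g_k\delta E+O^*(\delta^2)$.

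The matrix $RJ$ is conjugate to a reflection, so $(RJ)^2=I$ exactly. Moreover, $R=I-2E+O(\delta)$. Up to errors $O(\delta)$, it follows that

$$EJRJ=E,\qquad RJEJ=-E,\qquad RKRJ=\begin{pmatrix}-2&-1\\6&3\end{pmatrix}.$$

The passage from the start of flight $2i-1$ to the start of flight $2i+1$ therefore acts by

$$I+\delta\left[4(\Xi_{i+1}-\Xi_i)\begin{pmatrix}-2&-1\\6&3\end{pmatrix}+(\Gamma_{i+1}-\Gamma_i)E\right]+O^*(\delta^2).$$

For $\eta\in[\frac12,\frac32]$, let $\omega^\eta$ be the price system that starts with coordinates $(1,\eta)$. Multiplying the matrices above shows that flight $2j-1$ starts with

$$P=1+O^*(\delta),\qquad Q=\eta+\delta\big[12(2+\eta)\Xi_j+\Gamma_j\big]+O^*(\delta^2). \tag{14}$$

Up to $O^*(\delta)$, odd flights take $(1,\eta)$ to $(1,-\eta)$, and even flights take $(1,-2-\eta)$ to $(1,2+\eta)$. By (13), up to the same error, $\alpha_k=\|\omega_k^\eta\|=1$ and $v\gamma_k\in\{\eta,2+\eta\}$. Hence $\omega^\eta$ is admissible.

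For (iii), let $y$ have components $y_1,y_2$ in the relevant orthonormal frame, and let $m$ be the maximum in (iii). Up to $O^*(\delta)$, the two systems have $P=1$ and values of $Q$ that differ by 1 and are at most $3.5$ in absolute value. Thus $|y_2|\le2.5\,vm$ and $|y_1|\le10m$, which gives (iii).

*Step 4: Calibration.* Let $u$ be $\nu_1$ rotated counterclockwise by $(h-1)\Delta$. By (12), the angle from $u$ to $\nu_k$ is $(2(k-h)+O^*(\delta))/v$. In particular,

$$u\cdot\nu_{2j-1}=1-2\delta\mu_j+O^*(\delta^2),\qquad u\cdot e_{2j-1}=O^*(1/v).$$

Let $\lambda_j(\eta)$ denote the left-hand side of (6). Since odd flights act by $J+O^*(\delta^2)$, equation (14) gives

$$\lambda_j(\eta)=\eta+\delta\big[12(2+\eta)\Xi_j+\Gamma_j-2\eta\mu_j\big]+O^*(\delta^2).$$

This function is exactly affine in $\eta$. Write it as $\lambda_j(1)+(\eta-1)\lambda'_j$. Then (6) holds if, for $j=2,\dots,h$,

$$\lambda_j(1)=\lambda_1(1),\qquad \lambda'_j-\lambda'_1=\delta\big[(\beta_j-\beta_1)-2(\mu_j-\mu_1)\big].$$

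After dividing by $\delta$ and using the second equation to eliminate $36\,\Xi_j$ from the first, we obtain the equivalent system

$$\Xi_j=\frac{\beta_j-\beta_1}{12}+O^*(\delta),\qquad \Gamma_j=2(\mu_j-\mu_1)-3(\beta_j-\beta_1)+O^*(\delta). \tag{15}$$

The right-hand sides map the box into itself, and their partial derivatives are $O^*(\delta)$. For large $C$, they define a contraction with factor $\frac12$ in the maximum norm. Its fixed point satisfies (iv) exactly.

At the fixed point, $\xi_k=O^*(\delta)$ for every $k$. Choose coordinates with $x_0=(0,0)$ and $u=(0,1)$. The angle estimate above gives (i), and substitution into (11) gives (ii).

Each iteration of (15) halves the error. An iteration requires polynomially many evaluations of elementary functions at arguments whose distance from any singularity is at least an inverse polynomial in $v$. Polynomial working precision therefore suffices, which proves the last assertion. □

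### B. Proof of Theorem 1(ii)

We pass through bin packing, for which exponential lower bounds under ETH are known (Jansen et al. 2016). We include a reduction with polynomially bounded sizes. The use of target points at the limit of the range to separate the bins follows Krizanc et al. (2024).

*Packing instance.* With a linear increase in size, we may assume that each variable occurs at most three times, allowing shorter clauses (Tovey 1984). Create a bin for each variable and each clause. A variable has two *options*, namely the sets of its occurrences that the two truth values make false. A clause has one option for each of its occurrences, consisting of that occurrence alone. The formula is satisfiable if and only if one can choose pairwise disjoint options, one per bin.

Give each occurrence an integer size in $[U,2U]$ and each bin an integer capacity in $[10U,11U]$. Choose these numbers successively so that no nontrivial integer combination of them vanishes if the absolute values of its coefficients sum to at most 45. Each choice must avoid only polynomially many values, so $U=N^{O(1)}$ suffices.

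The items are the occurrences and one *filler* for each option. The size of a filler is the capacity of its bin minus the total size of its option. Add a last bin that makes the total capacity equal to the total size. Its capacity is positive, since each variable contributes a surplus of at least $10U$ and each clause a deficit of at most $2U$.

Any packing fills every bin exactly. A variable or clause bin holds at most 11 items. By the choice of the numbers, it must hold exactly one of its own fillers together with the corresponding option. Thus a packing exists if and only if the formula is satisfiable.

*CVTSP instance.* Denote the sizes by $w_i$ and the capacities by $C_b$, and let $\theta=1/(2\sum_iw_i)$. On the first axis, lay out intervals of lengths $(C_b+\frac12)\theta$, separated by unit intervals. Let $p_o=(0,0)$ and $p_f=(X,0)$ be the ends of this arrangement.

Item $i$ becomes the target point $(0,vw_i\theta/2)$. Above the midpoint of each unit interval, place a *separator* at height $\sqrt{v^2-1}/2$. Take $v$ to be a sufficiently large power of $N$, let $\delta=v^{-2}$, and use $O^*$ with $N$ in place of $h$.

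Suppose that a packing exists. The Carrier moves straight to the destination and serves each separator over its unit interval. It serves item $i$ over a subinterval of its bin of length $w_i\theta+2X/v<1$. These subintervals fit for large $v$, so $z^*=X$.

Conversely, suppose that $T\le X+\delta^2$. The Carrier then stays within $O^*(\delta)$ of the axis. The time between any two take-offs or landings equals the advance along the axis up to $\delta^2$.

A separator visit lasts $1-O^*(\delta)$. If its midpoint is displaced by $d$ along the axis from the midpoint of its unit interval, its flight has length $v+2d^2/v+O^*(\delta)$. Hence $d=O^*(v^{-1/2})$. A visit to item $i$ lasts at least $w_i\theta-O^*(\delta)$. The separators therefore divide the items into groups of total size at most $C_b+\frac12+O^*(v^{-1/2})$. By integrality, these groups form a packing.

Finally, set $T_0=X$ and $G=\delta^2/4$, and round the heights of the separators within $G/(2n+2)$. Lemma 1(i) completes the proof. □
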